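\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Large-Time Behavior of Hamilton--Jacobi Equations with State-Dependent Delays: Convergence and Phase Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value functional of an autonomous variational problem on the torus with finitely many state-dependent delays, as the horizon tends to infinity. The Lagrangian is $C^1$, uniformly convex in the velocity, and subject to quadratic growth bounds. The delayed times need not be monotone. We prove a weak KAM theorem on the space of histories for arbitrary $C^1$ delays, and we extend Fathi's convergence theorem under a non-resonance condition that involves only the delays. The condition holds whenever at most one delay depends on the state, and for a residual set of smooth families with any number of delays. It cannot be dropped. If, for example, two smooth nonconstant delays differ by a nonzero constant, then for some smooth uniformly convex Lagrangian the value functional is a nonconstant periodic function of the horizon. For real-analytic delays, when the dimension is one or at most two delays are nonconstant, non-resonance is necessary and sufficient for convergence to hold for all Lagrangians and terminal costs.

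\vspace{0.25cm}
\noindent\textbf{2020 AMS:} 49L20, 35F21, 35B40; 37J51; 34K35, 34K43
\end{abstract}

\section{Introduction}

\subsection*{The model and its motivation}

A Hamilton--Jacobi theory for finite-horizon control problems with a state-dependent delay was recently developed by Jiang, Mendico, Wei, Zeng and Zheng \cite{JMWZZ}. This paper asks what happens to the value functional when the horizon becomes long.

We consider fully controlled motion on $\T^n=\R^n/\Z^n$, with delays $\tau_1,\dots,\tau_k:\T^n\to[0,\bar\tau]$. Along a trajectory $x$, the delayed times are
\[
D_i(s):=s-\tau_i(x(s)),
\]
and the history at time $s$ is $x_s(\theta):=x(s+\theta)$, $\theta\in[-\bar\tau,0]$. For an initial history $w$ and a terminal cost $g$, set
\begin{equation}\label{eq:value}
S_Tg(w):=\inf_{x_0=w,\ \dot x\in A}\left\{\int_0^TL\bigl(x(s),x(D_1(s)),\dots,x(D_k(s)),\dot x(s)\bigr)\,ds+g(x_T)\right\}.
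\end{equation}
The control set $A$ is $\R^n$, or a closed convex set containing a large ball. The operators $S_T$ form the Lax--Oleinik semigroup of the equation with co-invariant derivatives
\begin{equation}\label{eq:HJ}
\partial^{ci}_t\rho+H\bigl(z,w(-\tau_1(z)),\dots,w(-\tau_k(z)),\nabla^{ci}\rho\bigr)=0,\qquad z=w(0),
\end{equation}
where $H(q,p)=\min_{a\in A}\{a\cdot p+L(q,a)\}$. Under the hypotheses of \cite{JMWZZ} (one delay, compact $A$, Lipschitz data, increasing delayed time), $\rho(t,w)=S_{T-t}g(w)$ is the unique viscosity solution of \eqref{eq:HJ} with terminal value $g$ in the class considered there. We work directly with \eqref{eq:value}, which makes sense without these hypotheses.

Without delays, Fathi's theorem \cite{F98} says that for a Tonelli Lagrangian there is a constant $c$ such that $S_Tg+cT$ converges to a stationary solution. Thus the exact value of a distant horizon eventually stops mattering, even if the optimal motions oscillate forever. The reason is that a long optimal trajectory can be run slightly faster or slower at almost no cost. Some freedom of this kind is needed, as the uncontrolled rotation $\dot x=1$ of the circle shows, and this is why we take the velocity as the control.

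With delays, a change of speed also changes which point of the past is read. If $D_i$ is strictly increasing, the effect is smoothed by the integration in time. But an optimal trajectory may hold $D_i$ constant on a whole interval, and may have a corner exactly at the instant being read. The cost of a change of speed then need not be differentiable. We show that whether this can destroy convergence depends on the geometry of the delay functions.

\subsection*{Main results}

Throughout, the delays are $C^1$, and $L$ is $C^1$, uniformly convex in the velocity, and satisfies quadratic growth bounds (Assumption~\ref{ass}). The delays may vanish, and the delayed times may stop or move backward.

We first prove a weak KAM theorem, with no further condition on the delays (Theorem~\ref{thm:wkam}). There is a unique constant $c$ for which $S_Tg+cT$ stays bounded, and there is a bounded continuous functional $u$ with $S_Tu+cT=u$ for all $T$. The main estimate is an interior Lipschitz bound for minimizers that does not depend on the horizon.

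We then prove convergence (Theorem~\ref{thm:conv}). Call the delays \emph{non-resonant} if, along every Lipschitz curve $x$ and for almost every $s$, the linear system
\begin{equation}\label{eq:system}
\nabla\tau_i(x(s))\cdot\xi=\tau_i(x(s))\qquad\text{for all $i$ such that }\dot D_i(s)=0
\end{equation}
has a solution $\xi\in\R^n$. For non-resonant delays and every bounded $g$, the functionals $S_Tg+cT$ converge uniformly on the whole space of continuous histories. The proof combines a dilation of time with a displacement of the trajectory in the direction $\xi$. By \eqref{eq:system}, the displacement dilates the relevant delays in the same ratio, so a delayed time at rest goes on reading the same point. Non-resonance is automatic if at most one delay depends on the state, and it holds for a residual set of smooth families for all $k$ and $n$ (Theorem~\ref{thm:generic}).

Finally, we show that resonance can destroy convergence (Theorem~\ref{thm:lock}). Suppose that the delays are smooth, that \eqref{eq:system} fails along an arc, and that on this arc the delays involved differ by integer multiples of some $P>0$. We construct a smooth autonomous Lagrangian, uniformly convex in the velocity, and a continuous $u$ for which $T\mapsto S_Tu$ has minimal period $P$. In this problem a shift of the phase of the optimal oscillation has a positive cost, however slowly it is carried out. We call this \emph{phase locking}.

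These results give an exact criterion for real-analytic delays when $n=1$ or at most two delays are nonconstant (Theorem~\ref{thm:class}). Convergence holds for all $L$ and $g$ if and only if, for all $i\neq j$,
\[
\tau_i\ \text{ takes finitely many values on }\ \{\nabla\tau_i=\nabla\tau_j,\ \tau_i\ne\tau_j\}.
\]
For instance, let $\tau(z)=2+\sin2\pi z$ on the circle. Convergence always holds for the pair $(\tau,2\tau)$, and it can fail for the pair $(\tau,\tau+1)$. Outside these analytic cases we do not claim that non-resonance is necessary. In particular, resonances of three or more delays with incommensurable differences are left open.

\subsection*{Historical background}

The stationary problem without delay goes back to Lions, Papanicolaou and Varadhan \cite{LPV} and to Fathi \cite{F97}. Large-time convergence was proved, under different hypotheses, by Namah and Roquejoffre \cite{NR}, Fathi \cite{F98}, Barles and Souganidis \cite{BS}, and Davini and Siconolfi \cite{DS}. We take from \cite{DS} the use of small dilations of time, and from \cite{BS} the strategy of first showing that increments in time become small. Convergence can fail without strict convexity \cite{BS} and for time-periodic Lagrangians \cite{FM}. The examples below are both uniformly convex and autonomous. In infinite dimensions, the long-time problem on the Wasserstein space is studied in \cite{BZ}.

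For Hamilton--Jacobi equations on spaces of histories we refer to the survey \cite{GL} and to \cite{P}. Ergodic control of path-dependent diffusions is treated in \cite{LLT} by backward stochastic equations. We do not know of an earlier version of Fathi's theorem for Lagrangians with delay.

The lack of smoothness caused by state-dependent delays is surveyed in \cite{HKWW}. Linearization along Lipschitz trajectories is usually obtained by changing variables in a monotone or piecewise monotone delayed time \cite{BC,Ha,JMWZZ}. Lemma~\ref{lem:second} uses a version of this device where the delayed time moves, and uses \eqref{eq:system} where it does not. Our a priori estimates adapt Widman's hole-filling argument \cite{W} and the freezing of coefficients of Giaquinta and Giusti \cite{GG}.

\medskip
Section~\ref{sec:setting} contains the assumptions and definitions. The weak KAM theorem is proved in Section~\ref{sec:wkam} and the convergence theorem in Section~\ref{sec:conv}. Section~\ref{sec:generic} verifies non-resonance for single and for generic delays. Section~\ref{sec:lock} treats phase locking and the analytic criterion.

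\section{Setting of the problem}\label{sec:setting}

Fix $\bar\tau>0$ and let $Q=(\T^n)^{k+1}$. We write $|z-z'|$ for the flat distance, and we lift curves to $\R^n$ when forming linear combinations of their values. The space of histories is $X=C([-\bar\tau,0];\T^n)$, with the uniform distance. We denote by $\mathcal B$ the space of bounded functions $X\to\R$, with the supremum norm $\|\cdot\|$.

\begin{assumption}\label{ass}
The following conditions hold throughout the paper.
\begin{enumerate}
\item $\tau_i\in C^1(\T^n;[0,\bar\tau])$ for $i=1,\dots,k$.
\item $L\in C^1(Q\times\R^n)$, and there are $\mu,\Lambda>0$ such that $v\mapsto L(q,v)-\mu|v|^2$ is convex for every $q$ and
\[
|L(q,v)|+|L_q(q,v)|\le\Lambda(1+|v|^2).
\]
\item $A\subset\R^n$ is closed and convex, and contains the ball $\{|v|\le R_0\}$. The radius $R_0$ depends only on $L$, $\bar\tau$ and the delays, and is fixed after Lemma~\ref{lem:lip}. The choice $A=\R^n$ is always allowed.
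\end{enumerate}
\end{assumption}

By convexity, $L(q,v)\ge\frac\mu2|v|^2-C$. A continuous curve $x:[-\bar\tau,T]\to\T^n$ is \emph{admissible} if it is of class $H^1$ on $[0,T]$ and $\dot x\in A$ a.e.\ there. We set
\[
q_x(s)=\bigl(x(s),x(D_1(s)),\dots,x(D_k(s))\bigr),\qquad J_T(x)=\int_0^TL(q_x,\dot x)\,ds .
\]
Formula \eqref{eq:value} defines $S_T:\mathcal B\to\mathcal B$. Concatenating curves and exchanging infima, we obtain
\begin{equation}\label{eq:semigroup}
S_{T+T'}=S_TS_{T'},\qquad S_T(g+a)=S_Tg+a,\qquad S_T\inf_\alpha g_\alpha=\inf_\alpha S_Tg_\alpha
\end{equation}
for constants $a$ and bounded families $(g_\alpha)$. In particular, $S_T$ is order preserving and nonexpansive.

Let $h_T(w,w')$ be the infimum of $J_T(x)$ over admissible curves with $x_0=w$ and $x_T=w'$. It is attained whenever it is finite. Indeed, a minimizing sequence has a subsequence $x^m$ that converges uniformly, and weakly in $H^1(0,T)$, to an admissible $x$. Then $q_{x^m}\to q_x$ uniformly. The bound on $L_q$ allows us to replace $q_{x^m}$ by $q_x$ in the cost, and convexity gives lower semicontinuity.

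We call an admissible $x$ a \emph{$g$-minimizer on $[0,T]$} if
\[
J_T(x)=h_T(x_0,x_T)\qquad\text{and}\qquad J_T(x)+g(x_T)\le S_Tg(x_0)+1 .
\]
The infimum in \eqref{eq:value} can be restricted to $g$-minimizers.

\begin{definition}[Weak KAM solution]
A functional $u\in\mathcal B$ is a weak KAM solution with constant $c$ if $S_Tu+cT=u$ for all $T\ge0$.
\end{definition}

\begin{definition}[Non-resonance]\label{def:NR}
For a Lipschitz curve $x$ and a time $s$ at which it is differentiable, let
\[
I_x(s)=\{i:\ \nabla\tau_i(x(s))\cdot\dot x(s)=1\}=\{i:\ \dot D_i(s)=0\}.
\]
The delays are non-resonant if, for every Lipschitz curve $x$ and almost every $s$, there is $\xi\in\R^n$ such that $\nabla\tau_i(x(s))\cdot\xi=\tau_i(x(s))$ for all $i\in I_x(s)$.
\end{definition}

A change of the unit of time preserves our class of problems and preserves non-resonance. In Sections~\ref{sec:wkam} and~\ref{sec:conv} we use it to assume that $\bar\tau=1$.

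\section{A priori estimates and weak KAM solutions}\label{sec:wkam}

In this section, constants depend only on $L$ and the delays unless otherwise stated. The first two lemmas use only that $A$ is convex and contains the ball of radius $\sqrt n$.

\begin{lemma}\label{lem:energy}
There is a constant $E_0$, and for every $g\in\mathcal B$ there is $T_g\ge4$, such that every $g$-minimizer on $[0,T]$ satisfies
\[
\int_a^{a+1}|\dot x|^2\,ds\le E_0\qquad\text{for }0\le a\le T-T_g+2 .
\]
\end{lemma}

\begin{proof}
Write $\mathcal E(a,b)=\int_a^b|\dot x|^2$. Let $a\ge0$ and $a+1\le b\le T-1$. Replace $x$ on $[a,b]$ by a shortest segment with the same endpoints, run at constant speed. This changes neither $x_T$ nor the integrand outside $[a,b+1]$. Minimality and the growth bounds give
\begin{equation}\label{eq:hole}
\mathcal E(a,b)\le C(b-a)+C\mathcal E(b,b+1).
\end{equation}
Adding $C\mathcal E(a,b)$ to both sides, we find $\mathcal E(a,b)\le\vartheta\,(\mathcal E(a,b+1)+b-a)$ with $\vartheta=C/(C+1)<1$.

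Let $a\le T-2$, and let $m\ge1$ be the integer with $T-m\in[a+1,a+2)$. Iterating from $b=T-m$ to $b=T-1$ yields
\[
\mathcal E(a,a+1)\le\sum_{j\ge0}\vartheta^{j+1}(j+2)+\vartheta^m\mathcal E(a,T).
\]
By \eqref{eq:hole} with $b=T-1$, we have $\mathcal E(a,T)\le C(m+1)+(C+1)\mathcal E(T-1,T)$. Hence
\[
\mathcal E(a,a+1)\le C_1\bigl(1+\vartheta^{T-a}\mathcal E(T-1,T)\bigr).
\]
Comparison with the curve that stops at time $T-1$ gives $\mathcal E(T-1,T)\le C(1+\|g\|)$. Take $E_0=2C_1$ and $T_g$ large.
\end{proof}

Let $\Pi_N$ be the operator that replaces a function by its mean on each interval $[j/N,(j+1)/N)$, $j\in\Z$.

\begin{lemma}[Regularity of minimizers]\label{lem:lip}
There is a constant $K$ such that every $g$-minimizer on $[0,T]$ satisfies
\begin{equation}\label{eq:reg}
|\dot x|\le K\ \text{ a.e.},\qquad \|\dot x-\Pi_N\dot x\|_{L^1(j,j+1)}\le KN^{-1/8}\quad(N\ge1).
\end{equation}
The first bound holds on $[1,T-T_g]$, and the second for all integers $j$ with $[j,j+1]\subset[1,T-T_g]$.
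\end{lemma}

\begin{proof}
Let $\nu$ be the sum over $i$ of the images under $D_i$ of the measure $(1+|\dot x|^2)\,ds$ on $[0,T-T_g+3]$. This measure may have atoms. However, $s-1\le D_i(s)\le s$, so by Lemma~\ref{lem:energy} every unit interval has $\nu$-mass at most $2k(1+E_0)$.

Fix $t\in[1,T-T_g]$ and $0<r\le1$, and set
\[
I=[t,t+r],\qquad m=\frac1r\int_I\dot x\,ds,\qquad e=\Bigl(\frac1r\int_I|\dot x-m|^2ds\Bigr)^{1/2}.
\]
Let $\tilde x$ be affine with slope $m$ on $I$ and equal to $x$ elsewhere. It is admissible because $m\in A$, and
\begin{equation}\label{eq:affine}
|\tilde x(s)-x(s)|\le e\sqrt{r(s-t)}\le\sqrt{E_0r},\qquad s\in I.
\end{equation}
By Lemma~\ref{lem:energy}, $x$ is uniformly $\frac12$-H\"older on $[t-1,t+1]$. For $s\in I$, the delayed times of both $x$ and $\tilde x$ are therefore within $Cr^{1/2}$ of $D_i(t)$. Consequently $q_x(s)$ and $q_{\tilde x}(s)$ are within $Cr^{1/4}$ of $q_x(t)$. Freezing $q$ at $q_x(t)$ and using Jensen's inequality for $L-\mu|v|^2$, we obtain
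\[
\int_I\bigl[L(q_x,\dot x)-L(q_{\tilde x},m)\bigr]ds\ge\mu re^2-Cr^{5/4}(1+|m|^2+e^2).
\]
Outside $I$, the two curves have the same positions, velocities and delayed times. By \eqref{eq:affine}, their costs there differ by at most
\[
\Lambda\int_I|\tilde x-x|\,d\nu\le\Lambda re\,\kappa(t,r),\qquad
\kappa(t,r):=\int_{(t,t+r)}\Bigl(\frac{s-t}r\Bigr)^{1/2}d\nu(s).
\]
Since $\tilde x_T=x_T$, minimality gives a constant $r_0\in(0,1]$ such that
\begin{equation}\label{eq:excess}
e\le Cr^{1/8}(1+|m|)+C\kappa(t,r)\qquad\text{for }r\le r_0 .
\end{equation}

Let $m_j,e_j$ correspond to $r_j=2^{-j}r_0$. Since $|m_{j+1}-m_j|\le2e_j$,
\[
1+|m_{j+1}|\le(1+Cr_j^{1/8})(1+|m_j|)+C\kappa(t,r_j).
\]
Summing a geometric series under the integral gives $\sum_j\kappa(t,r_j)\le4\nu((t,t+1))$. Also $|m_0|^2\le E_0/r_0$. Thus the $m_j$ are bounded by a constant, and so is $\dot x(t)$ whenever it exists.

For $N\ge1/r_0$, apply \eqref{eq:excess} to the $N$ subintervals of $[j,j+1]$, and use $\int_I|\dot x-m|\le re$ and $\kappa(t,r)\le\nu((t,t+r))$. The sum is at most $CN^{-1/8}+CN^{-1}$. Increasing $K$ covers the remaining values of $N$.
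\end{proof}

From now on, $R_0:=K+\sqrt n$. We denote by $\varpi_w$ the modulus of continuity of $w\in X$.

\begin{lemma}\label{lem:cont}
If $T\ge T_g+3$ and $w,w'\in X$ are at distance $\delta$, then
\[
|S_Tg(w')-S_Tg(w)|\le C\bigl(\delta^{1/2}+\varpi_w(\delta)\bigr).
\]
In particular, $S_Tg$ is continuous and $\sup S_Tg-\inf S_Tg\le C$.
\end{lemma}

\begin{proof}
Let $x$ be a $g$-minimizer with $x_0=w$. Write $w'(0)=w(0)+\zeta$ with $\zeta\in\R^n$ and $|\zeta|\le\delta\le\sqrt n$. Let $x'$ have initial history $w'$, and set $x'(s)=x(s)+\min\{1,(2-s)^+\}\zeta$ for $s\ge0$. The velocity changes only on $[1,2]$, where $|\dot x|\le K$, so $x'$ is admissible.

The curves are everywhere within $\delta$ of each other, and their delayed times are within $C\delta$. Hence $|q_{x'}-q_x|\le C(\delta^{1/2}+\varpi_w(\delta))$ on $[0,3]$. The integrands agree after time $3$, and $x'_T=x_T$. With Lemma~\ref{lem:energy}, this bounds $S_Tg(w')-S_Tg(w)$ from above. The other bound follows by symmetry, since $\varpi_{w'}(\delta)\le\varpi_w(\delta)+2\delta$.
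\end{proof}

\begin{theorem}[Weak KAM theorem]\label{thm:wkam}
There is a unique $c\in\R$ for which a weak KAM solution exists, and every weak KAM solution is continuous. Set $\hat S_Tg=S_Tg+cT$. For every $g\in\mathcal B$, the following hold.
\begin{enumerate}
\item $\|\hat S_Tg\|\le\|g\|+C$ for all $T\ge0$, and $\{\hat S_Tg:T\ge T_g+4\}$ is relatively compact in $\mathcal B$.
\item $u_g:=\liminf_{T\to\infty}\hat S_Tg$ is the smallest weak KAM solution above $\inf_{T\ge0}\hat S_Tg$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:semigroup}, $M_T=\sup S_T0$ is subadditive and $m_T=\inf S_T0$ is superadditive. Both are locally bounded, and $M_T-m_T\le C$ by Lemma~\ref{lem:cont}. By Fekete's lemma, $M_T/T$ and $m_T/T$ have a common limit $-c$, and $m_T\le-cT\le M_T$. This proves the bound in (1). It also shows that no other constant admits a weak KAM solution.

The set $\mathcal K=\{w\in X\cap H^1:\int_{-1}^0|\dot w|^2\le E_0\}$ is compact in $X$. By Lemma~\ref{lem:cont} and the Arzel\`a--Ascoli theorem, the restrictions to $\mathcal K$ of $\hat S_Tg$, $T\ge T_g+3$, form a relatively compact family. For such $T$, Lemma~\ref{lem:energy} gives
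\[
S_{T+1}g(w)=\inf_{w'\in\mathcal K}\{h_1(w,w')+S_Tg(w')\},\qquad w\in X.
\]
Therefore $\|\hat S_{T+1}g-\hat S_{T'+1}g\|\le\sup_{\mathcal K}|\hat S_Tg-\hat S_{T'}g|$ for $T,T'\ge T_g+3$, and (1) follows.

Let $g_*=\inf_{T\ge0}\hat S_Tg$. By \eqref{eq:semigroup}, $\hat S_Tg_*=\inf_{t\ge T}\hat S_tg$, which increases to $u_g$. By (1) applied to $g_*$, the convergence is uniform. Hence $u_g$ is fixed by every $\hat S_T$. If $u\ge g_*$ is a weak KAM solution, then $u=\hat S_Tu\ge\hat S_Tg_*$ for all $T$, so $u\ge u_g$. Weak KAM solutions are continuous by Lemma~\ref{lem:cont}.
\end{proof}

\section{Large-time convergence}\label{sec:conv}

In this section the delays are non-resonant. We shall show that $S_Tg$ is asymptotically concave in $T$. Since $\hat S_Tg$ is bounded, this forces its increments to tend to zero.

Let $\mathcal F$ be the set of Lipschitz curves $x:[-2,2]\to\T^n$ that satisfy \eqref{eq:reg} on $[-2,2]$, with $j=-2,-1,0,1$. Their derivatives form a totally bounded subset of $L^1$. Thus every sequence in $\mathcal F$ has a subsequence that converges uniformly to a $K$-Lipschitz curve, with derivatives converging in $L^1$.

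\begin{lemma}[Second differences of delayed states]\label{lem:second}
For every $\eps>0$ there is $N\ge1$ with the following property. For all $x\in\mathcal F$ and $0<\lambda\le1/N$, there is $\xi\in C_c^\infty((0,1);\R^n)$ with $\|\xi\|_{C^1}\le N$ such that the functions
\begin{equation}\label{eq:sigma}
\sigma_i=\tau_i(x)-\nabla\tau_i(x)\cdot\xi
\end{equation}
satisfy $\lambda|\sigma_i|\le1$ on $[0,1]$ and
\begin{equation}\label{eq:second}
\sum_{i=1}^k\int_0^1\bigl|x(D_i+\lambda\sigma_i)+x(D_i-\lambda\sigma_i)-2x(D_i)\bigr|\,ds\le\eps\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $x^m\in\mathcal F$ and $\lambda_m\le1/m$ for which no $\xi$ of norm at most $m$ works. Pass to a subsequence with $x^m\to x$ uniformly and $\dot x^m\to\dot x$ in $L^1$. The delayed times then satisfy $\dot D_i^m\to\dot D_i$ in $L^1$. Let $Z_i=\{s\in[0,1]:\dot D_i(s)=0\}$.

By non-resonance, system \eqref{eq:system} for $x$ is solvable a.e. Its solution $\xi_0(s)$ of least norm is measurable, and for this choice $\sigma_i=0$ a.e.\ on $Z_i$. Replace $\xi_0$ by zero on a set of small measure so that it becomes bounded; on that set $|\sigma_i|\le1$. Then approximate in $L^1$. We obtain $\xi\in C_c^\infty((0,1);\R^n)$ with
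\begin{equation}\label{eq:onZ}
2K\sum_i\int_{Z_i}|\sigma_i|\,ds<\eps .
\end{equation}
We show that this $\xi$ works for $(x^m,\lambda_m)$ when $m$ is large, which is a contradiction.

The corresponding functions $\sigma_i^m$ converge uniformly to $\sigma_i$, and so are bounded by some $B$. Assume that $\lambda_mB\le1$. Let $R_i^m$ be the $i$th integrand in \eqref{eq:second} for $(x^m,\lambda_m)$, divided by $\lambda_m$. Then
\[
R_i^m\le2K|\sigma_i^m|\qquad\text{and}\qquad R_i^m\le G_m\circ D_i^m,
\]
where
\[
G_m(t)=\int_0^B|\dot x^m(t+\lambda_m\sigma)-\dot x^m(t-\lambda_m\sigma)|\,d\sigma,\qquad |t|\le1 .
\]
The functions $G_m$ are continuous and bounded by $2KB$. They tend to zero in $L^1(-1,1)$, because $\dot x^m\to\dot x$ in $L^1$ and translations are continuous in $L^1$. Hence, for $0\le a<b\le1$,
\[
\int_a^bG_m(D_i^m)\dot D_i\,ds=\int_a^bG_m(D_i^m)\dot D_i^m\,ds+o(1)=\int_{D_i^m(a)}^{D_i^m(b)}G_m\,dt+o(1)\longrightarrow0 .
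\]
The second equality is the chain rule, and does not require monotonicity. Thus the bounded sequence $G_m(D_i^m)\dot D_i$ tends to zero weakly$^*$ in $L^\infty$. Testing with the sign of $\dot D_i$ gives $\int_0^1G_m(D_i^m)|\dot D_i|\to0$. It follows that $R_i^m\to0$ in measure, and so in $L^1$, on $[0,1]\setminus Z_i$. On $Z_i$ we use $R_i^m\le2K|\sigma_i^m|$ and \eqref{eq:onZ}. We conclude that $\limsup_m\sum_i\int_0^1R_i^m<\eps$.
\end{proof}

\begin{proposition}[Asymptotic concavity in the horizon]\label{prop:concave}
For all $g\in\mathcal B$ and $s>0$,
\[
\limsup_{T\to\infty}\ \sup_{w\in X}\ \bigl[S_{T+s}g(w)+S_{T-s}g(w)-2S_Tg(w)\bigr]\le0 .
\]
\end{proposition}

\begin{proof}
Fix $\eps>0$ and take $N$ from Lemma~\ref{lem:second}. For large $T$, set
\[
b=\lfloor T-T_g\rfloor-1,\qquad\lambda_T=\frac s{b-3}.
\]
Given $w$, choose a $g$-minimizer $x$ with $x_0=w$ and $J_T(x)+g(x_T)\le S_Tg(w)+1/T$. By Lemma~\ref{lem:lip}, $x(j+\cdot)\in\mathcal F$ for $j=5,\dots,b-1$. Apply Lemma~\ref{lem:second} to each of these curves with $\lambda=\lambda_T$, and join the resulting functions. We obtain a smooth $\xi$, supported in $[5,b]$, with $\|\xi\|_{C^1}\le N$. Below, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $N$, but they are uniform in $w$, $x$ and $t$.

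For $\lambda=\pm\lambda_T$, let $\phi(t)=t+\lambda\min\{(t-3)^+,b-3\}$, and define $x^\lambda$ by
\[
x^\lambda(\phi(t))=x(t)+\lambda\xi(t),\qquad -1\le t\le T .
\]
Where the velocity has been changed, its norm is at most $(K+\lambda_TN)/(1-\lambda_T)$, which is below $R_0$ for large $T$. Thus $x^\lambda$ is admissible for the horizon $T\pm s$. It has the same initial and terminal histories as $x$, and its cost is
\begin{equation}\label{eq:cost}
\int_0^T\mathcal L\bigl(q^\lambda(t),\dot x(t)+\lambda\dot\xi(t),\dot\phi(t)\bigr)\,dt,\qquad\mathcal L(q,v,\alpha):=\alpha L(q,v/\alpha).
\end{equation}
The components of $q^\lambda(t)$ are the values of $x+\lambda\xi$ at $t$ and at the times $D_i^\lambda(t)$ determined by
\[
\phi(t)-\phi(D_i^\lambda(t))=\tau_i(x(t)+\lambda\xi(t)).
\]

For $t<3$ and for $t>b+1$, the integrand in \eqref{eq:cost} equals $L(q_x,\dot x)$. On $[3,5]\cup[b,b+1]$ we have $D_i^\lambda=D_i+O(\lambda_T)$, and $x$ is $K$-Lipschitz at all the times involved. There the integrand changes by $O(\lambda_T)$.

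For $t\in[5,b]$, the time $D_i^\lambda(t)$ lies in $[3,b]$, where $\phi$ is affine. With $\sigma_i$ as in \eqref{eq:sigma},
\[
D_i^\lambda=t-\frac{\tau_i(x+\lambda\xi)}{1+\lambda}=D_i+\lambda\sigma_i+o(\lambda_T).
\]
The $i$th delayed component of $q^\lambda$ is therefore $x(D_i+\lambda\sigma_i)+\lambda\xi(D_i)+o(\lambda_T)$. Expand the $C^1$ function $\mathcal L$ to first order at $(q_x,\dot x,1)$, which ranges in a fixed compact set. All increments are $O(\lambda_T)$. When we add the expansions for $\lambda=\pm\lambda_T$, the terms linear in $\lambda$ cancel. The sum of the two integrands is thus at most
\[
2L(q_x,\dot x)+C\sum_i\bigl|x(D_i+\lambda_T\sigma_i)+x(D_i-\lambda_T\sigma_i)-2x(D_i)\bigr|+o(\lambda_T),
\]
where $C=\Lambda(1+K^2)$ does not depend on $N$. Integrating and using \eqref{eq:second}, we obtain
\[
S_{T+s}g(w)+S_{T-s}g(w)-2S_Tg(w)\le(b-5)\bigl(C\eps\lambda_T+o(\lambda_T)\bigr)+O(\lambda_T)+\frac2T .
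\]
The right-hand side tends to $C\eps s$, and $\eps$ is arbitrary.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold and let the delays be non-resonant. Then, for every $g\in\mathcal B$,
\[
\lim_{T\to\infty}\ \sup_{w\in X}|S_Tg(w)+cT-u_g(w)|=0,
\]
where $c$ and the weak KAM solution $u_g$ are those of Theorem~\ref{thm:wkam}.
\end{theorem}

\begin{proof}
Fix $s>0$ and let $d_T=\hat S_{T+s}g-\hat S_Tg$. Proposition~\ref{prop:concave} says that $d_T\le d_{T-s}+o(1)$ uniformly on $X$. For a fixed integer $m\ge1$, it follows that
\[
\sum_{j=0}^{m-1}d_{T+js}-o(1)\le m\,d_T\le\sum_{j=0}^{m-1}d_{T-js}+o(1).
\]
Both sums telescope, so Theorem~\ref{thm:wkam} gives $\limsup_T\|d_T\|\le2(\|g\|+C)/m$. Hence $\|d_T\|\to0$.

By compactness, $\hat S_{T_j}g\to u$ in $\mathcal B$ along some sequence $T_j\to\infty$. What we have just proved gives $\hat S_su=u$ for every $s>0$. For $T\ge T_j$, nonexpansiveness yields $\|\hat S_Tg-u\|\le\|\hat S_{T_j}g-u\|$. Thus $\hat S_Tg\to u$, and $u=u_g$.
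\end{proof}

\begin{remark}
Non-resonance was used only along curves with $|\dot x|\le K$, and these are admissible. The theorem therefore also holds for any family of delays such that $\dot D_i>0$ a.e.\ along all admissible curves. This includes the monotonicity assumption of \cite{JMWZZ}.
\end{remark}

\section{Non-resonant delays}\label{sec:generic}

We recall Boardman's theorem \cite{B}; see also \cite[\S2]{AGV}. For $F$ in a residual subset of $C^\infty(\T^n;\R^p)$, the sets defined inductively by
\[
\Sigma^{i_1}=\{\dim\ker dF=i_1\},\qquad
\Sigma^{i_1,\dots,i_m,j}=\bigl\{z\in\Sigma^{i_1,\dots,i_m}:\ \dim\bigl(\ker dF(z)\cap T_z\Sigma^{i_1,\dots,i_m}\bigr)=j\bigr\}
\]
are submanifolds. If $\Sigma^{i_1,\dots,i_m}$ is nonempty, then $i_1\ge\dots\ge i_m$ and its codimension is
\begin{equation}\label{eq:codim}
(p-n+i_1)\,\mathsf n(i_1,\dots,i_m)-\sum_{r=1}^{m-1}(i_r-i_{r+1})\,\mathsf n(i_{r+1},\dots,i_m).
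\end{equation}
Here $\mathsf n(i_1,\dots,i_m)$ counts the integer sequences $j_1\ge\dots\ge j_m\ge0$ with $j_1>0$ and $j_r\le i_r$ for all $r$.

\begin{lemma}\label{lem:boardman}
Let $F$ belong to this residual set, and let $x$ be a Lipschitz curve. For almost every $s$ such that $dF(x(s))$ is not surjective and $dF(x(s))\dot x(s)=0$, we have $\dot x(s)=0$.
\end{lemma}

\begin{proof}
We first check that \eqref{eq:codim} is at least $m$ when $p-n+i_1\ge1$ and $i_m\ge1$. For $1\le r<m$, consider the sequences made of $r$ copies of an integer in $(i_{r+1},i_r]$, followed by a sequence counted by $\mathsf n(i_{r+1},\dots,i_m)$. These sequences are distinct, are counted by $\mathsf n(i_1,\dots,i_m)$, and have first entry at least $2$. Their number is the sum in \eqref{eq:codim}. The $m$ sequences $(1,\dots,1,0,\dots,0)$ are counted as well, which proves the bound.

Let $z$ be a point where $dF$ is not surjective. It belongs to some $\Sigma^{i_1,\dots,i_{n+1}}$ with $p-n+i_1\ge1$. The codimension is at most $n$, so $i_{n+1}=0$. Thus $z$ lies on one of the finitely many submanifolds $Y=\Sigma^{i_1,\dots,i_n}$, and $dF(z)$ is injective on $T_zY$. Finally, $\dot x(s)\in T_{x(s)}Y$ at every non-isolated point $s$ of $x^{-1}(Y)$ at which $x$ is differentiable, hence a.e.\ on $x^{-1}(Y)$.
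\end{proof}

\begin{theorem}\label{thm:generic}
The delays are non-resonant, and so Theorem~\ref{thm:conv} applies, in each of the following cases.
\begin{enumerate}
\item At most one of the $C^1$ delays $\tau_1,\dots,\tau_k$ is nonconstant.
\item $(\tau_1,\dots,\tau_k)$ belongs to a certain residual subset of $C^\infty(\T^n;(0,\bar\tau)^k)$, which does not depend on $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $i\in I_x(s)$, then $\nabla\tau_i(x(s))\ne0$. In case (1), system \eqref{eq:system} thus has at most one equation, and it is solvable.

For (2), given $I\subset\{1,\dots,k\}$ with at least two elements, let $i_0=\min I$ and $F_I=(\tau_i-\tau_{i_0})_{i\in I\setminus\{i_0\}}$. The linear map $(\tau_i)\mapsto F_I$ is continuous and open. Hence the families for which Lemma~\ref{lem:boardman} applies to every $F_I$ form a residual set.

Take such a family and a Lipschitz curve $x$. If $I_x(s)=I$, then $dF_I(x(s))\dot x(s)=0$ and $\dot x(s)\ne0$. For almost every such $s$, the vectors $\nabla\tau_i-\nabla\tau_{i_0}$, $i\in I\setminus\{i_0\}$, are therefore independent at $x(s)$. They are orthogonal to $\dot x(s)$, whereas $\nabla\tau_{i_0}$ is not. So the vectors $\nabla\tau_i(x(s))$, $i\in I$, are independent, and \eqref{eq:system} is solvable.
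\end{proof}

\section{Resonance and phase locking}\label{sec:lock}

In this section the delays are $C^\infty$, and we no longer assume that $\bar\tau=1$.

\begin{definition}[Resonant arc]\label{def:arc}
A smooth curve $\gamma$, defined on an open interval, is a resonant arc for $I\subset\{1,\dots,k\}$ if, for every $s$, we have $\nabla\tau_i(\gamma(s))\cdot\dot\gamma(s)=1$ for all $i\in I$, and the system $\nabla\tau_i(\gamma(s))\cdot\xi=\tau_i(\gamma(s))$, $i\in I$, has no solution. The differences $\tau_i-\tau_j$, $i,j\in I$, are constant along $\gamma$. We call them its \emph{gaps}.
\end{definition}

For example, if $\tau_2-\tau_1$ is a nonzero constant, any arc parametrized by the value of $\tau_1$ is resonant for $\{1,2\}$.

Suppose that there is a resonant arc for $I=\{1,\dots,l\}$ whose gaps lie in $P\Z$, with $P>0$. Choose the unit of time so that $P=1$. We shall build a periodic orbit that runs through the arc, during which time all $l$ delays read corners of the orbit. The cost will penalize any spreading of the times that are read. Resonance then makes it impossible to change the period without such spreading.

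\subsection{The Lagrangian}

Shorten the arc and translate its parameter so that
\[
\tau_i(\gamma(s))=m_i+s\qquad\text{near an interval }\Theta=[a_1,a_2]\subset(0,1),
\]
with integers $m_i\ge0$, $i\in I$. We may also assume that $(\nabla\tau_i)_{i\in I}$ has constant rank on the arc. The space of linear relations among these gradients then varies smoothly, and by resonance it is not orthogonal to $(\tau_i)_{i\in I}$. Hence there are smooth functions $\alpha_i$ on $\Theta$ with $\sum\alpha_i\nabla\tau_i(\gamma)=0$ and $\sum\alpha_i\tau_i(\gamma)=1$. Taking the scalar product of the first identity with $\dot\gamma$, we deduce
\begin{equation}\label{eq:alpha}
\sum_{i\in I}\alpha_i=0,\qquad\sum_{i\in I}\alpha_im_i=1 .
\end{equation}

Extend $\gamma|_\Theta$ to a smooth embedding of $\R/\Z$, with image $\Gamma$. If $n=1$, then $\Gamma$ is the whole circle. If $n\ge2$, a short arc is a segment in a suitable chart, and we close it up in a plane of that chart. A closed tubular neighborhood $U$ of $\Gamma$ has coordinates $(\varphi,\zeta)\in\R/\Z\times\{|\zeta|\le1\}$ in which $\gamma(s)=(s,0)$; for $n=1$ the variable $\zeta$ is absent. For $\varphi\in\Theta$,
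\begin{equation}\label{eq:tube}
\tau_i=m_i+\varphi+O(|\zeta|),\qquad\sum_{i\in I}\alpha_i(\varphi)\,\tau_i(\varphi,\zeta)=1+O(|\zeta|^2).
\end{equation}

Choose a smooth Riemannian metric $\langle\cdot,\cdot\rangle_z$, a smooth vector field $b$ and a smooth function $V$ on $\T^n$ that equal $d\varphi^2+|d\zeta|^2$, $\partial_\varphi$ and $|\zeta|^2$ on $U$, with $V>0$ outside $\Gamma$. Choose also smooth functions $\Phi_i$ on $\T^n\times\T^n$ such that
\[
\Phi_i(z,y)=\varsigma\bigl(\varphi(y)-\varphi(z)+\tau_i(z)\bigr),\qquad z,y\in U,
\]
where $\varsigma$ is smooth and $1$-periodic, with $\varsigma(t)=t$ for $|t|\le\frac14$.

Let $a=\frac14\min\{a_1,1-a_2\}$. For $0<\eps\le\frac12$, choose a smooth $\varrho:(0,1)\to[-\frac12,\frac12]$ that equals $\frac12$ on $(0,a]$, $0$ on $\Theta$ and $-\frac12$ on $[1-a,1)$, and satisfies
\begin{equation}\label{eq:tune}
\int_0^{a_1}\frac{\varrho\,d\varphi}{1+\eps\varrho}=\int_{a_2}^1\frac{\varrho\,d\varphi}{1+\eps\varrho}=0 .
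\end{equation}
This is possible by the intermediate value theorem: each interval on which $\varrho$ is free has length at least $3a$, so each integral can be given either sign. Fix $\chi\in C_c^\infty((a_1,a_2))$ with $\chi\ge0$ and $\int\chi=1$. On $(0,1)$, set
\[
M(\varphi)=\int_0^\varphi\chi,\qquad\beta=\bar m+1-M-\varrho,\qquad W=\varrho^2,\qquad\text{where }\bar m=\frac1l\sum_{i\in I}m_i .
\]
Extend all functions of $\varphi$ periodically. Within distance $a$ of $\Z$ we have $\beta=\bar m+\frac12$ and $W=\frac14$. Thus $\chi$, $\beta$ and $W$ are smooth functions on $U$. We extend them to $\T^n$ by a fixed nonnegative cutoff in $\zeta$. They are bounded independently of $\eps$.

Finally, fix $\psi\in C_c^\infty(\R;[0,2])$ with $\psi(t)=1+t$ for $|t|\le\frac12$. Let
\[
\Omega(z,v)=\langle b(z),v-b(z)\rangle_z,\qquad\omega(z,v)=\chi(z)\psi(\Omega(z,v)),
\]
and define
\begin{equation}\label{eq:L}
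L=\frac12|v-b(z)|_z^2+V(z)+\eps\beta(z)\Omega(z,v)+\frac\eps l\,\omega(z,v)\sum_{i\in I}\Phi_i(z,y_i)+\frac{\eps^2}2W(z),
\end{equation}
where $q=(z,y_1,\dots,y_k)$. This Lagrangian is smooth, and it satisfies Assumption~\ref{ass}(2) for small $\eps$. Along a curve in $U$ we have $\Omega=\dot\varphi-1$.

\subsection{The cost of a change of phase}

\begin{proposition}\label{prop:lock}
Let $R=\bar\tau+2$. For small $\eps>0$, there is $\kappa>0$ such that every $T$-periodic curve $x\in H^1_{\rm loc}(\R;\T^n)$ with $T\ge2R$ satisfies
\[
J_T(x)\ge\kappa\dist(T,\Z).
\]
Moreover, there is a Lipschitz $1$-periodic curve $x^*$ with $J_1(x^*)=0$.
\end{proposition}

\begin{proof}
We write $\Omega(t)$, $\omega(t)$, $\varphi(t)$, and so on, for values along $x$. The constants $C$, and those in $O(\cdot)$, do not depend on $\eps$, $x$ or $T$.

\medskip\noindent\emph{Step 1: completing the square.} Define
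\[
N(t)=\frac1l\sum_{i\in I}\int_t^{t+\bar\tau}\omega(s)\mathbf 1_{\{D_i(s)<t\}}\,ds,\qquad p(t)=N(t)-\beta(x(t)).
\]
Thus $N(t)$ is the total weight with which times after $t$ read times before $t$. We have $|p|\le C$. Set
\[
e=\frac12\bigl|\dot x-(1+\eps p)b(x)\bigr|_x^2+V(x),\qquad
\mathcal R(s)=\frac{\omega(s)}l\sum_{i\in I}\Bigl(\Phi_i\bigl(x(s),x(D_i(s))\bigr)+\int_{D_i(s)}^s\Omega\,dt\Bigr).
\]
By Fubini's theorem and periodicity,
\[
\frac1l\sum_{i\in I}\int_0^T\omega(s)\int_{D_i(s)}^s\Omega(t)\,dt\,ds=\int_0^TN\Omega\,dt .
\]
Substituting in \eqref{eq:L}, we obtain the identity
\begin{equation}\label{eq:square}
J_T(x)=\int_0^T\Bigl[e+\eps\mathcal R+\frac{\eps^2}2\bigl(W-p^2|b|_x^2\bigr)\Bigr]dt .
\end{equation}

\medskip\noindent\emph{Step 2: good and bad times.} Let $E(t)=\int_{t-R}^{t+R}e$. Call $t$ \emph{good} if $E(t)<\delta$, and \emph{bad} otherwise. Here $\delta\in(0,1)$ is a constant to be fixed in this step. We require $\eps^2\le\delta$ and $\eps|p|\le\frac14$.

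Let $t$ be good, and consider the window $[t-R,t+R]$. On it, $\int|\dot x|^2\le C$, so $V(x)$ is uniformly H\"older. Since $\int V(x)<\delta$, the supremum of $V(x)$ on the window tends to zero with $\delta$. For small $\delta$, the curve therefore stays in $U$, with $|\zeta|$ uniformly small. Then $e\ge\frac12(\Omega-\eps p)^2+|\zeta|^2$, which gives $\int\Omega^2\le C\delta$. Lift $\varphi$ to a real function on the window. For small $\delta$, all $s,s'$ in the window satisfy
\begin{equation}\label{eq:clock}
|\varphi(s)-\varphi(s')-(s-s')|\le a/4 .
\end{equation}
In particular, $\Phi_i(x(t),x(D_i(t)))=-\int_{D_i(t)}^t\Omega$, so $\mathcal R(t)=0$.

For $j\in\Z$, let $\mathcal P_j$ be the set of times in the window with $\varphi\in j+\Theta$. We call it the $j$th \emph{passage}. By \eqref{eq:tube}, after decreasing $\delta$,
\begin{equation}\label{eq:read}
|\varphi(D_i(s))-(j-m_i)|\le a/4\qquad\text{for }s\in\mathcal P_j,\ s\ge t-1,\ i\in I .
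\end{equation}
If $|\Omega|\le\frac12$, then $\omega=\chi(\varphi)\dot\varphi$. Otherwise $e\ge\Omega^2/8$. In both cases,
\begin{equation}\label{eq:omega}
\omega=\chi(\varphi)\dot\varphi+O(e),
\end{equation}
with a constant that depends only on $\chi$. Call $\mathcal P_j$ \emph{complete} if $\varphi(t-R)<j$ and $\varphi(t+R)>j+1$. For a complete passage,
\begin{equation}\label{eq:mass}
\int_{\mathcal P_j}\omega\,ds=1+O(e_j),\qquad e_j:=\int_{\mathcal P_j}e\,ds\le E(t).
\end{equation}
We now fix $\delta$ so small that this mass is also at least $\frac12$. Let $\pi_j$ be the probability measure on $\mathcal P_j$ proportional to $\omega\,ds$.

If $t$ is bad, then $1\le E(t)/\delta$. Since $|\Omega|\le C(1+e)$ everywhere,
\begin{equation}\label{eq:bad}
|\mathcal R(t)|+\bigl|W-p^2|b|_x^2\bigr|(t)\le CE(t)\qquad\text{at bad times}.
\end{equation}

\medskip\noindent\emph{Step 3: the value of $p$ at a good time.} Let $t$ be good, and let $r$ be the integer with $\varphi(t)\in[r-a,r+1-a)$. By \eqref{eq:clock}, the passages with $j<r$ precede $t$. By \eqref{eq:clock} and \eqref{eq:read}, $D_i>t$ on the passages with $j>r+m_i$. Hence only the passages with $r\le j\le r+m_i$ contribute to the $i$th term of $N(t)$. These lie after $t-1$, and they are complete because $m_i\le\bar\tau$.

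Suppose first that $\varphi(t)\ge r+a$. Then $D_i<t$ on all these passages, and those with $j>r$ come after $t$. By \eqref{eq:omega}, the part of $\mathcal P_r$ after $t$ has $\omega$-mass $1-M(\varphi(t))+O(E(t))$. Thus $N=\bar m+1-M+O(E)$ and $p=\varrho+O(E)$, so that
\begin{equation}\label{eq:far}
W-p^2=O(E(t)).
\end{equation}

Suppose next that $\varphi(t)<r+a$. Then all these passages come after $t$, and $D_i<t$ on those with $j<r+m_i$. Define a probability measure and its distribution function by
\[
\mu_r=\frac1l\sum_{i\in I}(D_i)_\#\pi_{r+m_i},\qquad G_r(t)=\mu_r((-\infty,t)).
\]
By \eqref{eq:mass}, $N=\bar m+G_r+O(E)$. Thus $p=G_r-\frac12+O(E)$, and
\begin{equation}\label{eq:near}
W-p^2=G_r(t)(1-G_r(t))+O(E(t)).
\end{equation}

Let $\mathcal G(t)=G_r(t)(1-G_r(t))$ at good times of the second kind, and $\mathcal G(t)=0$ at all other times. Recall that $|b|_x=1$ in $U$, and note that $\int_0^TE=2R\int_0^Te$. Inserting \eqref{eq:bad}, \eqref{eq:far} and \eqref{eq:near} in \eqref{eq:square}, we obtain, for small $\eps$,
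\begin{equation}\label{eq:lower}
J_T(x)\ge\frac12\int_0^Te\,dt+\frac{\eps^2}2\int_0^T\mathcal G\,dt .
\end{equation}
If some time is bad, this gives $J_T(x)\ge\delta/2$, because $T\ge2R$. We may therefore assume that every time is good.

\medskip\noindent\emph{Step 4: rigidity of the period.} Now $\varphi$ has a global lift, and $\varphi(t+T)=\varphi(t)+d$ for an integer $d$. By \eqref{eq:clock}, $\varphi$ gains at least $1-a/4$ on every unit interval, and $\varphi(t')\ge\varphi(t)-a/4$ whenever $t'\ge t$. In particular $d\ge1$, and $\mathcal P_j$, $\pi_j$, $\mu_r$ are defined for all integers $j,r$, independently of the window. Set
\[
\theta_r=\int t\,d\mu_r(t),\qquad\Delta_r=\int|t-\theta_r|\,d\mu_r(t).
\]
Then $\theta_{r+d}=\theta_r+T$ and $\Delta_{r+d}=\Delta_r$.

By \eqref{eq:read}, $|\varphi-r|\le a/2$ on the convex hull of the support of $\mu_r$. It follows that $|\theta_{r+1}-\theta_r|\le C$, and that $G_r(1-G_r)$ vanishes outside $\{|\varphi-r|<a\}$. By periodicity and Jensen's inequality,
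\begin{equation}\label{eq:spread}
\int_0^T\mathcal G\,dt=\sum_{r=1}^d\int_\R G_r(1-G_r)\,dt=\frac12\sum_{r=1}^d\iint|t-t'|\,d\mu_r(t)\,d\mu_r(t')\ge\frac12\sum_{r=1}^d\Delta_r .
\end{equation}

We now use resonance. By \eqref{eq:alpha} and \eqref{eq:tube},
\begin{equation}\label{eq:relation}
\sum_{i\in I}\alpha_i(\varphi(s))\bigl(D_i(s)-\theta_j\bigr)=-1+O(e(s)),\qquad s\in\mathcal P_j .
\end{equation}
By the definition of $\mu_r$, we have $\int|D_i-\theta_{j-m_i}|\,d\pi_j\le l\Delta_{j-m_i}$. By \eqref{eq:omega} and \eqref{eq:mass}, we have $\int\alpha_i(\varphi)\,d\pi_j=\bar\alpha_i+O(e_j)$, where $\bar\alpha_i=\int_\Theta\alpha_i\chi$. Integrating \eqref{eq:relation} against $\pi_j$ therefore gives
\[
\sum_{i\in I}\bar\alpha_i(\theta_{j-m_i}-\theta_j)=-1+O\Bigl(e_j+\sum_{i\in I}\Delta_{j-m_i}\Bigr).
\]
Sum over $j=1,\dots,d$. We have $\sum_{j=1}^d(\theta_{j-m_i}-\theta_j)=-m_iT$, and $\sum_i\bar\alpha_im_i=1$ by \eqref{eq:alpha}. Hence
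\[
|T-d|\le C\Bigl(\int_0^Te\,dt+\sum_{r=1}^d\Delta_r\Bigr).
\]
With \eqref{eq:lower} and \eqref{eq:spread}, this proves the lower bound.

\medskip\noindent\emph{Step 5: an orbit of zero cost.} Let $x^*$ be the curve with $\zeta=0$, $\varphi(0)=0$ and $\dot\varphi=1+\eps\varrho(\varphi)$ a.e. By \eqref{eq:tune}, it is $1$-periodic, and $\varphi(s)=s$ for $s\in\Z\cup(\Theta+\Z)$. Along it, $\omega(s)=\chi(s)$, and $D_i=j-m_i$ on $j+\Theta$. Thus $N=\bar m+1-M(\varphi)$ and $p=\varrho(\varphi)$ at all noninteger times. It follows that $e=0$ and $W=p^2$ a.e. Every time is then good, so $\mathcal R=0$, and \eqref{eq:square} gives $J_1(x^*)=0$.
\end{proof}

\begin{theorem}[Phase locking]\label{thm:lock}
Suppose that the delays are $C^\infty$ and have a resonant arc whose gaps lie in $P\Z$, with $P>0$. Then there is a $C^\infty$ Lagrangian satisfying Assumption~\ref{ass}(2) with the following property. If $A=\R^n$, or $A$ is a closed convex set containing a sufficiently large ball about the origin, then $c=0$, and there are a continuous $u\in\mathcal B$, a Lipschitz history $w^*$ and $\kappa>0$ such that
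\[
S_Pu=u,\qquad u(w^*)=0,\qquad S_Tu(w^*)\ge\kappa\dist(T,P\Z)\quad\text{for all }T\ge0 .
\]
In particular, $T\mapsto S_Tu(w^*)$ has minimal period $P$ and does not converge.
\end{theorem}

\begin{proof}
Normalize $P=1$, and take $L$, $x^*$ and $\kappa$ from Proposition~\ref{prop:lock}. Let $w^*=x_0^*$, and let $A$ be so large that $x^*$ is admissible and $A$ contains the ball of radius $\sqrt n$. For $T\ge2R$, an admissible curve with $x_0=x_T=w^*$ extends $T$-periodically. Hence
\begin{equation}\label{eq:kernel}
h_T(w^*,w^*)\ge\kappa\dist(T,\Z),\qquad\text{with equality if $T$ is an integer}.
\end{equation}

Fix an integer $T_0\ge2R$ and let $g=h_{T_0}(\cdot,w^*)$. This functional is bounded, since from any history one can reach $x^*(1)$ in unit time and then follow $x^*$. We have $S_Tg=h_{T+T_0}(\cdot,w^*)$. So $S_jg(w^*)=0$ for all integers $j\ge0$, and $c=0$.

Let $g_*=\inf_{j\ge0}S_jg$, the infimum being over integers. The sequence $S_mg_*=\inf_{j\ge m}S_jg$ is nondecreasing. By Theorem~\ref{thm:wkam} and Lemma~\ref{lem:cont}, it converges uniformly to a continuous $u$, and $S_1u=u$. Finally,
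\[
S_Tu(w^*)=\lim_{m\to\infty}\inf_{j\ge m}h_{T+j+T_0}(w^*,w^*),
\]
and the remaining assertions follow from \eqref{eq:kernel}.
\end{proof}

\subsection{Analytic delays}

For $i\ne j$, let $\mathcal Z_{ij}=\{z\in\T^n:\nabla\tau_i(z)=\nabla\tau_j(z),\ \tau_i(z)\ne\tau_j(z)\}$.

\begin{theorem}[Criterion for convergence]\label{thm:class}
Let the delays be real-analytic, and let $A=\R^n$. Assume that $n=1$, or that at most two delays are nonconstant. The following are equivalent.
\begin{enumerate}
\item For every $L$ satisfying Assumption~\ref{ass} and every $g\in\mathcal B$, the functionals $S_Tg+cT$ converge uniformly as $T\to\infty$.
\item The set $\tau_i(\mathcal Z_{ij})$ is finite for all $i\ne j$.
\item The delays are non-resonant.
\end{enumerate}
If these conditions fail, then for some smooth $L$ satisfying Assumption~\ref{ass} the semigroup has a nonconstant periodic orbit of continuous functionals.
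\end{theorem}

\begin{proof}
Theorem~\ref{thm:conv} shows that (3) implies (1).

Suppose that $\tau_i(\mathcal Z_{ij})$ is infinite. The set $\mathcal Z_{ij}$ is semianalytic in a compact manifold, so it is a finite union of connected analytic submanifolds \cite[\S2]{BM}. On one of them $\tau_i$ is nonconstant. That submanifold contains a smooth arc $\gamma$ with $\nabla\tau_i(\gamma)\cdot\dot\gamma=1$. This arc is resonant for $\{i,j\}$, and Theorem~\ref{thm:lock} applies with $P=|\tau_i(\gamma)-\tau_j(\gamma)|$. Thus (1) implies (2), and the last assertion holds.

Assume (2), and let $x$ be a Lipschitz curve. Let $s$ be a point of differentiability at which \eqref{eq:system} has no solution. The gradients $\nabla\tau_i(x(s))$, $i\in I_x(s)$, are then linearly dependent, and each has scalar product $1$ with $\dot x(s)$. Since either $n=1$ or there are at most two of them, they coincide. The values $\tau_i(x(s))$, $i\in I_x(s)$, cannot all be equal, so $x(s)\in\mathcal Z_{ij}$ for some $i,j\in I_x(s)$. At such a time, $\tau_i\circ x$ has derivative $1$ and takes a value in the finite set $\tau_i(\mathcal Z_{ij})$. A Lipschitz function has derivative zero a.e.\ on each level set, so these times form a null set. This proves (3).
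\end{proof}

\end{document}
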